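\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Psub}{\mathcal{P}^{\mathrm{sub}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Major-Minor Mean Field Game of Stopping:\\ A Direct Fixed Point Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

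\begin{abstract}
This paper gives a short proof of the theorem of Yu, Zhang, Zhang and Zhou that a relaxed equilibrium exists in a discrete-time, finite-horizon major-minor mean field game of stopping. As in their work, the major player has finitely many states, the minor players have a compact metric state space, and the kernels and rewards are continuous. The original proof passes through a vanishing entropy regularization. We instead ask that, at each history of the major player, the arriving minor players be split optimally between stopping and continuing, and that the major player use only maximizing actions. One application of the Kakutani--Fan--Glicksberg theorem solves these conditions, and summing over time shows that the solution is a relaxed equilibrium. The Lipschitz and cone conditions of the original theorem are not needed, and the major player's action space may be any compact metric space. The same argument covers minor players who choose controls from a compact metric space.
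\end{abstract}

\section{Introduction}

Mean field games (MFG) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe equilibria among many small players. In MFG of optimal stopping, each player decides when to leave the game; see Nutz \cite{Nutz}, Carmona, Delarue and Lacker \cite{CDL}, and Bertucci \cite{Bertucci}. Bouveret, Dumitrescu and Tankov \cite{BDT} formulated the player's problem as a linear program over occupation measures. Dumitrescu, Leutscher and Tankov \cite{DLT} carried this formulation over to discrete time with a finitely valued common noise. Another line of work adds a major player whose state affects the whole population; see Huang \cite{Huang} and Carmona and Zhu \cite{CZ}.

Yu, Zhang, Zhang and Zhou \cite{YZZZ} combined these two features. Their main result, \cite[Theorem 5.3]{YZZZ}, is the existence of a relaxed equilibrium. They observe that the natural best-response mapping on mean field flows need not have convex values, and they add an entropy term to make the major player's response unique. To solve the regularized game they prove that the set of admissible occupation measures varies continuously, using a representation by randomized stopping times and a Blackwell--Dubins coupling. They then remove the regularization by means of an entropy estimate and a limit of Gibbs measures. For a continuum of actions, this last step uses Lipschitz conditions on the data and a cone condition on the action set. We know of no other proof of their theorem.

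The present paper proves the theorem without any approximation. The starting point is that the distribution of the minor players arriving at a given history of the major player can be computed from those who continued at the preceding history. The formula involves neither the major player's control nor the probability of the history. We therefore take the mean field flows and the control together as the unknown, and pose a one-period problem at each history: split the arriving population between stopping and continuing, and choose a maximizing action for the major player. The conditions on the response are affine equations with continuous coefficients, and they have an explicit solution. The hypotheses of the fixed point theorem can thus be read off directly.

The ingredients are not new. Combining one-step consistency with Bellman optimality in a single set-valued mapping is the method of Jovanovic and Rosenthal \cite{JR}, which is the closest antecedent of our proof. It was extended to exogenous aggregate shocks by Bergin and Bernhardt \cite{BB} and used for MFG by Saldi, Ba\c{s}ar and Raginsky \cite{SBR}. A variant appears in \cite[Section 6]{YZZZ} for the minor players, with the major player still regularized. Cui et al.\ \cite[Section 4.1]{Cui} compute the mean field recursively along the major player's history in their study of fictitious play. Letting all players respond simultaneously is the device of Nash \cite{Nash}. One-step best responses go back to Fink \cite{Fink}; see Guo and Lauri\`ere \cite{GL} for finite MFG. Our optimality condition for the minor players is complementary slackness, a discrete analogue of conditions in \cite{Bertucci,BDT}. Finally, Wang and Zhou \cite{WZ} recently replaced entropy regularization by a fixed point in policies and flows for a different problem, namely time-inconsistent MFG in continuous time.

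Our contribution is to arrange these ideas into a short proof of \cite[Theorem 5.3]{YZZZ}; see Theorems \ref{thm:local} and \ref{thm:main}. Beyond basic facts on weak convergence, the only result quoted is the Kakutani--Fan--Glicksberg theorem. We keep the finite horizon, the finite state space of the major player and the compact state space of the minor players. In this setting the proof needs only continuous data and a compact metric action space. It also produces an equilibrium that obeys the population dynamics at histories of probability zero. We make no claim about the regularized equilibria of \cite{YZZZ}, which play no role here.

Section \ref{sect:pf} recalls the game, and Section \ref{sect:ass} states the assumptions. Section \ref{sect:local} solves the one-period conditions. Section \ref{sect:relaxed} shows that any solution gives a relaxed equilibrium. Section \ref{sect:control}, which is not needed for the main theorem, treats minor players who choose controls.

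\paragraph{Notations}
For a compact metric space $E$, the symbols $C(E)$, $\cP(E)$ and $\Psub(E)$ stand for the continuous real functions, the Borel probability measures and the Borel subprobability measures on $E$. Finite sets are discrete. We write $\la\rho,h\ra=\int h\,d\rho$, and $\rho|_E$ for the marginal of $\rho$ on a factor $E$. Given a probability $p$ on a finite set $W$ and measures $\rho(u)$ on $E$ indexed by $u\in W$, we write $\rho\otimes p$ for the measure $\rho(u)(de)\,p(du)$ on $E\times W$.

\section{Problem Formulation}\label{sect:pf}

We recall the model of \cite[Section 2]{YZZZ}. Time runs through $t=0,\dots,T$. The major player has a state $X^0_t$ in a finite set $S^0$ and takes actions in $A$. A representative minor player has a state $X_t$ in $S$. Both $A$ and $S$ are nonempty compact metric spaces.

The history $(X^0_0,\dots,X^0_t)$ is stored in a variable $U_t$ with values in a finite set $W$. In \cite{YZZZ}, $U_t$ is a binary matrix with one row for each date, and the rows of future dates are zero.\footnote{As in \cite{YZZZ}, the data are defined on all of $W$, although $U_t$ only visits the matrices that encode a history up to time $t$.} We use only one property of this coding. If $\theta_t:W\to W$ erases the row of date $t+1$, then, whatever the players do,
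\begin{equation}\label{eq:past}
U_t=\theta_t(U_{t+1}),\qquad t<T.
\end{equation}

A \emph{relaxed control} of the major player is a family $\alpha=(\alpha_t)_{t<T}$ of maps $\alpha_t:W\to\cP(A)$, and $\cA$ is the set of these controls. The \emph{mean field flows} $\mu=(\mu_t)_{t\le T}$ and $m=(m_t)_{t<T}$ are families of maps $W\to\Psub(S)$. At the history $u$, the measure $\mu_t(u)$ describes the minor players who stop at time $t$, and $m_t(u)$ describes those who continue. We set $m_T=0$. The set of all triples $z=(\mu,m,\alpha)$ is denoted by $\cZ$.

\subsection{Transition Law}

The initial law of $(X_0,U_0)$ is $m_0^*$. Since $W$ is finite, we can fix a factorization $m_0^*=\eta\otimes p_0$ with $p_0\in\cP(W)$ and $\eta:W\to\cP(S)$. For $t<T$ and $\rho\in\Psub(S)$, the two players have transition kernels
\[
P^0_{t+1}(u,a,\rho,\cdot)\in\cP(W),\qquad P_{t+1}(x,u,\rho,\cdot)\in\cP(S).
\]
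Given $z=(\mu,m,\alpha)$, the process $U$ is a Markov chain with transition probabilities
\[
\pi^{0,z}_{t+1}(u,u')=\int_A P^0_{t+1}(u,a,m_t(u),u')\,\alpha_t(u)(da).
\]
We write $\mE^{\alpha,m}$ for the corresponding expectation and $p^z_t$ for the law of $U_t$. The pair $(X,U)$ is a Markov chain with transition operator
\begin{equation}\label{eq:pi}
(\pi^z_{t+1}\psi)(x,u)=\sum_{u'\in W}\pi^{0,z}_{t+1}(u,u')\int_S\psi(x',u')\,P_{t+1}(x,u,m_t(u),dx').
\end{equation}

\subsection{Objective Functionals}

Given $(\mu,m)$, the major player maximizes over $\beta\in\cA$ the reward
\[
J^0(\beta;\mu,m)=\mE^{\beta,m}\bigg[\sum_{t<T}\int_A f^0_t(U_t,a,m_t(U_t))\,\beta_t(U_t)(da)+g^0(U_T,\mu_T(U_T))\bigg].
\]
In \cite{YZZZ}, $f^0_t$ and $g^0$ depend on the history only through the current state. A major player who stops is the special case where $A=\{0,1\}$ and $S^0$ contains an absorbing state.

A minor player earns $f_t$ for continuing at time $t$ and $g_t$ for stopping. We abbreviate
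\[
F^z_t(x,u)=f_t(x,u,m_t(u)),\qquad G^z_t(x,u)=g_t(x,u,\mu_t(u)).
\]
Her problem is posed as a linear program.

\begin{definition}[{\cite[Definitions 2.1 and 2.3]{YZZZ}}]
For $z=(\mu,m,\alpha)\in\cZ$, the set $\cR[m;\alpha]$ consists of the pairs of families $\tilde\mu=(\tilde\mu_t)_{t\le T}$ and $\tilde m=(\tilde m_t)_{t<T}$ in $\Psub(S\times W)$ that satisfy
\begin{equation}\label{eq:LP}
\sum_{t\le T}\la\tilde\mu_t,\varphi_t\ra=\la m_0^*,\varphi_0\ra+\sum_{t<T}\la\tilde m_t,\pi^z_{t+1}\varphi_{t+1}-\varphi_t\ra
\end{equation}
for all $\varphi_0,\dots,\varphi_T\in C(S\times W)$. The reward of such a pair is
\[
J^1(\tilde\mu,\tilde m;\mu,m)=\sum_{t<T}\la\tilde m_t,F^z_t\ra+\sum_{t\le T}\la\tilde\mu_t,G^z_t\ra.
\]
\end{definition}

\subsection{Major-Minor Mean Field Equilibrium}

\begin{definition}[Relaxed Equilibrium, {\cite[Definition 2.4]{YZZZ}}]\label{def:relaxed}
A triple $z=(\mu,m,\alpha)\in\cZ$ and a pair $(\tilde\mu,\tilde m)$ form a relaxed equilibrium if
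\begin{enumerate}[\upshape(i)]
\item $\alpha$ maximizes $J^0(\,\cdot\,;\mu,m)$ over $\cA$;
\item $(\tilde\mu,\tilde m)$ belongs to $\cR[m;\alpha]$ and maximizes $J^1(\,\cdot\,;\mu,m)$ over this set;
\item $\tilde\mu_t=\mu_t\otimes p^z_t$ for $t\le T$, and $\tilde m_t=m_t\otimes p^z_t$ for $t<T$.
\end{enumerate}
\end{definition}

\section{Technical Assumptions}\label{sect:ass}

\textbf{Topology.} Spaces of measures carry the weak topology. The set $\cZ$ is a finite product of copies of $\Psub(S)$ and $\cP(A)$. It is therefore a nonempty, compact, metrizable and convex subset of a product of spaces of signed measures, and this product is a locally convex Hausdorff space.

\begin{assumption}\label{ass}
For each fixed $t$ and $u$, the kernels $P^0_{t+1}$, $P_{t+1}$ and the rewards $f^0_t$, $g^0$, $f_t$, $g_t$ are jointly continuous in their remaining arguments.
\end{assumption}

This is what remains of \cite[Assumptions 3.1--3.3]{YZZZ} when the Lipschitz requirements are deleted. The cone condition \cite[Assumption 3.4]{YZZZ} is not imposed. We need one classical theorem and one elementary lemma.

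\begin{theorem}[Kakutani--Fan--Glicksberg, {\cite[Corollary 17.55]{AB}}]\label{thm:KFG}
Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. If $\Lambda:K\to2^K$ has nonempty convex values and a closed graph, then $z\in\Lambda(z)$ for some $z\in K$.
\end{theorem}

\begin{lemma}\label{lem:cont}
Let $Y$ and $E$ be nonempty compact metric spaces, let $h\in C(Y\times E)$, and let $y\mapsto\rho_y\in\Psub(E)$ be continuous. Then $\max_E h(y,\cdot)$ and $\la\rho_y,h(y,\cdot)\ra$ are continuous in $y$.
\end{lemma}

\begin{proof}
If $y_n\to y$, then $\varepsilon_n=\sup_E|h(y_n,\cdot)-h(y,\cdot)|\to0$ by uniform continuity. The maxima at $y_n$ and $y$ differ by at most $\varepsilon_n$. The integrals differ by at most $\varepsilon_n+|\la\rho_{y_n}-\rho_y,h(y,\cdot)\ra|$, which tends to $0$.
\end{proof}

\section{Existence of Local Equilibrium}\label{sect:local}

Fix $z=(\mu,m,\alpha)\in\cZ$. Starting from $v^z_T(u)=g^0(u,\mu_T(u))$ and $V^z_T=G^z_T$, define the Bellman functions of the two players backward in time by
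\begin{align}
Q^z_t(u,a)&=f^0_t(u,a,m_t(u))+\la P^0_{t+1}(u,a,m_t(u),\cdot),v^z_{t+1}\ra,
& v^z_t(u)&=\max_{a\in A}Q^z_t(u,a),\label{eq:major}\\
H^z_t&=F^z_t+\pi^z_{t+1}V^z_{t+1},
& V^z_t&=\max\{G^z_t,H^z_t\}.\label{eq:minor}
\end{align}
Define also the population that arrives at each history by $\nu^z_0=\eta$ and
\begin{equation}\label{eq:nu}
\nu^z_{t+1}(u')=\int_S P_{t+1}(x,u,m_t(u),\cdot)\,m_t(u)(dx)\in\Psub(S),\qquad\text{where } u=\theta_t(u').
\end{equation}
These formulas involve only finite sums and products, maxima over compact sets, and integrals against continuously varying measures. Under Assumption \ref{ass}, Lemma \ref{lem:cont} and backward induction therefore show that $v^z_t$, $Q^z_t$, $G^z_t$, $H^z_t$ and $V^z_t$ are well defined and jointly continuous in $z$ and their arguments. Applying the lemma twice in \eqref{eq:nu} shows that $\la\nu^z_t(u),h\ra$ is continuous in $z$ for each $h\in C(S)$.

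\begin{definition}[Local Equilibrium]\label{def:local}
Let $\Lambda(z)$ be the set of all $z'=(\mu',m',\alpha')\in\cZ$ such that, for every $u\in W$,
\begin{align}
\mu'_t(u)+m'_t(u)&=\nu^z_t(u), && t\le T,\label{eq:a}\\
\la\mu'_t(u),(V^z_t-G^z_t)(\cdot,u)\ra+\la m'_t(u),(V^z_t-H^z_t)(\cdot,u)\ra&=0, && t<T,\label{eq:b}\\
\la\alpha'_t(u),v^z_t(u)-Q^z_t(u,\cdot)\ra&=0, && t<T.\label{eq:c}
\end{align}
We call $z$ a local equilibrium if $z\in\Lambda(z)$.
\end{definition}

The first equation says that every arriving minor player either stops or continues. The other two have nonnegative integrands, so they say that no mass is placed on an inferior choice.

\begin{theorem}\label{thm:local}
Under Assumption \ref{ass}, a local equilibrium exists.
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem \ref{thm:KFG} for $\Lambda:\cZ\to2^{\cZ}$.

\emph{Nonempty values.} Put $\mu'_T=\nu^z_T$. For $t<T$ and $u\in W$, let $\mu'_t(u)$ be the restriction of $\nu^z_t(u)$ to the closed set $\{x:G^z_t(x,u)\ge H^z_t(x,u)\}$, and let $m'_t(u)$ be its restriction to the complement. Let $\alpha'_t(u)$ be the Dirac mass at a maximizer of $Q^z_t(u,\cdot)$. Then \eqref{eq:a}--\eqref{eq:c} hold.

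\emph{Convex values.} For fixed $z$, the equations \eqref{eq:a}--\eqref{eq:c} are affine in $z'$.

\emph{Closed graph.} Equation \eqref{eq:a} holds if and only if it holds when tested against every $h\in C(S)$. By Lemma \ref{lem:cont} and the continuity noted above, each tested equation, as well as \eqref{eq:b} and \eqref{eq:c}, is an equality between continuous real functions of $(z,z')$.
\end{proof}

\section{Existence of Relaxed Equilibrium}\label{sect:relaxed}

The main result below contains both cases of \cite[Theorem 5.3]{YZZZ}.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sect:pf}, with $A$ any nonempty compact metric space, let Assumption \ref{ass} hold. Then a relaxed equilibrium exists. More precisely, every local equilibrium $z=(\mu,m,\alpha)$ forms a relaxed equilibrium together with
\[
\tilde\mu_t=\mu_t\otimes p^z_t,\qquad \tilde m_t=m_t\otimes p^z_t.
\]
\end{theorem}

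\begin{proof}
By Theorem \ref{thm:local}, it suffices to prove the second assertion. Thus \eqref{eq:a}--\eqref{eq:c} hold with $z'=z$, and we drop the superscript $z$. Condition (iii) of Definition \ref{def:relaxed} holds by construction.

\smallskip
\textbf{Step 1: Optimality for the major player.}
Let $\beta\in\cA$. In \eqref{eq:major}, put $u=U_t$, integrate against $\beta_t(U_t)$ and take the expectation $\mE^{\beta,m}$. The term containing $P^0_{t+1}$ becomes $\mE^{\beta,m}[v_{t+1}(U_{t+1})]$. Summing over $t$ gives
\[
J^0(\beta;\mu,m)=\la p_0,v_0\ra-\sum_{t<T}\mE^{\beta,m}\big[\la\beta_t(U_t),v_t(U_t)-Q_t(U_t,\cdot)\ra\big].
\]
Each term of the sum is nonnegative, and by \eqref{eq:c} each vanishes when $\beta=\alpha$. This proves (i).

\smallskip
\textbf{Step 2: Admissibility of $(\tilde\mu,\tilde m)$.}
By \eqref{eq:a}, $\tilde\mu_0+\tilde m_0=\eta\otimes p_0=m_0^*$. For $t<T$ and $\psi\in C(S\times W)$,
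\begin{equation}\label{eq:flow}
\begin{split}
\la\tilde\mu_{t+1}+\tilde m_{t+1},\psi\ra
&=\mE^{\alpha,m}\big[\la\nu_{t+1}(U_{t+1}),\psi(\cdot,U_{t+1})\ra\big]\\
&=\mE^{\alpha,m}\bigg[\int_S\int_S\psi(x',U_{t+1})\,P_{t+1}(x,U_t,m_t(U_t),dx')\,m_t(U_t)(dx)\bigg]\\
&=\la\tilde m_t,\pi_{t+1}\psi\ra.
\end{split}
\end{equation}
The first equality is \eqref{eq:a}. The second follows from \eqref{eq:nu} and \eqref{eq:past}. The third holds because $(U_t,U_{t+1})$ has law $p_t(u)\pi^0_{t+1}(u,u')$. Now take $\psi=\varphi_{t+1}$, sum over $t<T$, and add the identity $\la\tilde\mu_0+\tilde m_0,\varphi_0\ra=\la m_0^*,\varphi_0\ra$. Since $\tilde m_T=0$, the result is \eqref{eq:LP}. Hence $(\tilde\mu,\tilde m)\in\cR[m;\alpha]$.

\smallskip
\textbf{Step 3: Optimality for the minor players.}
Let $(\hat\mu,\hat m)\in\cR[m;\alpha]$. The functions $V_t$ are continuous, so we may take $\varphi_t=V_t$ in \eqref{eq:LP}. As $\pi_{t+1}V_{t+1}=H_t-F_t$ and $V_T=G_T$, this gives
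\[
J^1(\hat\mu,\hat m;\mu,m)=\la m_0^*,V_0\ra-\sum_{t<T}\big(\la\hat\mu_t,V_t-G_t\ra+\la\hat m_t,V_t-H_t\ra\big).
\]
Each term of the sum is nonnegative. For $(\hat\mu,\hat m)=(\tilde\mu,\tilde m)$ each vanishes, as we see by multiplying \eqref{eq:b} by $p_t(u)$ and summing over $u$. Together with Step 2, this proves (ii).
\end{proof}

\begin{remark}
There is no conflict with the failure of convexity in \cite[Example 2.5]{YZZZ}. The mapping considered there acts on $(\mu,m)$ alone and takes the union of the population's responses to all optimal controls. Here $(\mu',m')$ responds to the input control $\alpha$ and places no constraint on the output control $\alpha'$, so no union is formed.
\end{remark}

Definition \ref{def:relaxed} imposes no consistency on the flows at histories of probability zero, whereas a local equilibrium satisfies \eqref{eq:a}--\eqref{eq:c} at every history. The next example shows that this can exclude some outcomes.

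\begin{example}
Let $T=1$ and let $S$ be a single point, so that $\Psub(S)=[0,1]$. Let $S^0=A=\{0,1\}$, let $X^0_0=0$, and let $X^0_1$ be the action taken. Put $f_0=1$ and $g_0=g_1=0$, so that all minor players continue at time $0$. Put $f^0_0=0$, $g^0((0,0),\rho)=1/2$ and $g^0((0,1),\rho)=\rho$. In a local equilibrium, $\mu_1=1$ at both histories, and the major player chooses action $1$. There is also a relaxed equilibrium in which she chooses action $0$, with $\mu_1((0,0))=1$ and $\mu_1((0,1))=0$. It rests on her belief that the population would vanish after action $1$.
\end{example}

\section{MFG of Controls for the Minor Players}\label{sect:control}

We turn to the model of \cite[Section 6]{YZZZ}. The minor players no longer stop, but choose actions $b$ in a nonempty compact metric space $B$. The mean field is a single flow $\mu$, with $\mu_t:W\to\cP(S\times B)$ for $t<T$ and $\mu_T:W\to\cP(S)$, and we write $z=(\mu,\alpha)$. The major player's objects $\pi^{0,z}$, $p^z$, $J^0$, $Q^z$ and $v^z$ are defined as before, with $\mu_t$ in place of $m_t$.

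A minor player has a kernel $P^1_{t+1}$ and rewards $f^1_t$ and $g^1$. We define $(\pi^z_{t+1}\psi)(x,b,u)$ by \eqref{eq:pi} with the kernel $P^1_{t+1}(x,u,b,\mu_t(u),dx')$. Her Bellman functions are $V^z_T(x,u)=g^1(x,u,\mu_T(u))$ and
\[
H^z_t(x,b,u)=f^1_t(x,u,b,\mu_t(u))+(\pi^z_{t+1}V^z_{t+1})(x,b,u),\qquad V^z_t(x,u)=\max_{b\in B}H^z_t(x,b,u).
\]

\begin{definition}[Relaxed Equilibrium, {\cite[Section 6.1]{YZZZ}}]\label{def:control}
A pair $z=(\mu,\alpha)$ and measures $\gamma_t\in\cP(S\times B\times W)$, $t<T$, and $\gamma_T\in\cP(S\times W)$ form a relaxed equilibrium if
\begin{enumerate}[\upshape(i)]
\item $\alpha$ maximizes $J^0(\,\cdot\,;\mu)$ over $\cA$;
\item $\gamma_0|_{S\times W}=m_0^*$ and, for $t<T$, the measure $\gamma_t$ is concentrated on $\{H^z_t=V^z_t\}$ and
\[
\la\gamma_{t+1}|_{S\times W},\psi\ra=\la\gamma_t,\pi^z_{t+1}\psi\ra\qquad\text{for all }\psi\in C(S\times W);
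\]
\item $\gamma_t=\mu_t\otimes(\gamma_t|_W)$ for $t\le T$.
\end{enumerate}
\end{definition}

\begin{theorem}
Suppose that, for each fixed $t$ and $u$, the data $P^0_{t+1}$, $P^1_{t+1}$, $f^0_t$, $g^0$, $f^1_t$, $g^1$ are jointly continuous in their remaining arguments. Then a relaxed equilibrium in the sense of Definition \ref{def:control} exists.
\end{theorem}

\begin{proof}
Put $\nu^z_0=\eta$ and, with $u=\theta_t(u')$,
\[
\nu^z_{t+1}(u')=\int_{S\times B}P^1_{t+1}(x,u,b,\mu_t(u),\cdot)\,\mu_t(u)(dx,db)\in\cP(S).
\]
Let $\Lambda(z)$ consist of the pairs $(\mu',\alpha')$ that satisfy, for every $u\in W$, equation \eqref{eq:c} and
\begin{equation}\label{eq:control}
\begin{aligned}
\mu'_t(u)|_S&=\nu^z_t(u), &\quad& t\le T,\\
\int_{S\times B}\big(V^z_t(x,u)-H^z_t(x,b,u)\big)\,\mu'_t(u)(dx,db)&=0, && t<T.
\end{aligned}
\end{equation}
The pairs $z$ again form a compact convex set. The equations are affine in $(\mu',\alpha')$ and jointly continuous by Lemma \ref{lem:cont}, so $\Lambda$ has convex values and a closed graph.

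To see that $\Lambda(z)$ is nonempty, choose $\alpha'$ and $\mu'_T$ as in Theorem \ref{thm:local}. For $t<T$ and $u\in W$, the compact set $K=\{(x,b):H^z_t(x,b,u)=V^z_t(x,u)\}$ projects onto $S$. The $S$-marginals of the measures in $\cP(K)$ thus form a compact convex set that contains every Dirac mass. This set is all of $\cP(S)$, because finitely supported measures are dense. We may therefore choose $\mu'_t(u)\in\cP(K)$ with marginal $\nu^z_t(u)$.

Theorem \ref{thm:KFG} now gives $z\in\Lambda(z)$. Set $\gamma_t=\mu_t\otimes p^z_t$. Each $\mu_t(u)$ has mass one, so $\gamma_t|_W=p^z_t$ and (iii) holds. Step 1 in the proof of Theorem \ref{thm:main} gives (i). The first line of \eqref{eq:control} gives $\gamma_t|_{S\times W}=\nu^z_t\otimes p^z_t$. For $t=0$ this is the initial condition in (ii). For later times it yields the flow equation, by the computation \eqref{eq:flow} with $P^1_{t+1}$ and $\mu_t(U_t)(dx,db)$ in place of $P_{t+1}$ and $m_t(U_t)(dx)$. Finally, the second line of \eqref{eq:control} shows that $\gamma_t$ is concentrated on $\{H^z_t=V^z_t\}$.
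\end{proof}

\end{document}
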